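# Robust adaptive MPC for nonlinearly parametrized and nonparametric systems with entropy bounds on the tracking error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a tube-based robust adaptive model predictive control (RAMPC) scheme for nonlinear systems with measured state, whose unknown dynamics lie in a totally bounded family of Lipschitz maps. The family may be nonlinearly parametrized or nonparametric, and the target trajectory may depend on the model. We assume a robust tube, together with targets and a safe terminal controller for an explicit enlargement of the family.

If the scheme is initially feasible, it remains feasible and satisfies hard state and input constraints. In every symmetric norm, its tracking error is bounded by a constant times the initial error plus the norms of the disturbance and of the sequence of entropy numbers of the family. For Lipschitz parametrizations with finitely many parameters, one controller therefore has finite $\ell_q$ gain for all $q\in[1,\infty]$. Its asymptotic error is at most proportional to the disturbance that actually occurs. No persistent excitation is needed. In the worst case over model families, the entropy term is optimal up to a constant. The price is an estimator whose size can be exponential in the number of parameters.

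## I. Introduction

RAMPC combines a robust prediction, which enforces constraints, with online learning, which improves performance. For nonlinear systems, Köhler, Kötting, Soloperto, Allgöwer and Müller [1] proved recursive feasibility and constraint satisfaction under set-membership updates. With a least mean squares (LMS) estimate in the cost, they also obtained

$$\sum_{t=0}^T\|x_t\|^2\le c_0\|x_0\|^2+c_1\|\hat\theta_0-\theta^*\|^2+c_2\sum_{t=0}^T\|d_t\|^2. \tag{1}$$

This result has four limitations:

a) the parameters enter affinely and the disturbances additively;

b) the target is a known equilibrium;

c) the parameter sets must be nested, and (1) needs a tube feedback of the form $v+\kappa_x(x)-\kappa_x(z)$;

d) an energy bound allows large errors to recur forever under arbitrarily small persistent disturbances.

Nonlinear parametrizations and nonparametric models are posed as open issues in [1, Remark 4]. In this paper we address a)–d) with a single scheme.

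### Related work

The use of one estimate for safety and another for performance comes from the linear scheme [2]. Sasfi, Zeilinger and Köhler [3] allow general nested parameter sets and parameter-dependent steady states. They assume affine parameters and prove convergence to a neighbourhood. The recent nonlinear scheme [4] also gives practical stability.

The closest performance result is due to Köhler [5]. It extends (1) to output setpoints, measurement noise and time-varying parameters, for linear parametrizations and soft state constraints. Nonparametric robust MPC is studied in [6], and finite mistake guarantees for nonlinear systems in [7]. For unconstrained linear plants, [8] bounds the noise gain in every $p$-norm, with the reference also entering the bound as an input. The recurrent errors in d) are known as bursting [9].

Our estimator builds on weighted majority [10], fixed share [11], chaining [12] and Lepski's comparison of scales [13]. Related multiscale and median rules appear in contextual search [14], [15]. Doron-Arad, Mehalel and Mossel [16] bound the loss of noise-free online regression by an entropy integral, and they ask for an extension that is linear in the noise. For MPC we need such an extension, and we also need the learned model to be Lipschitz and to change slowly.

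Our feasibility argument uses a variable horizon, as in [17], and may retain an earlier nominal model, as in [3]. Terminal conditions that anticipate adaptation were proposed in [18].

### Contribution

First, we construct an estimator whose prediction errors and model changes are bounded, in all symmetric norms at once, by entropy numbers and disturbances (Theorem 1).

Second, we embed it in a tube MPC scheme. Under the tube and terminal conditions of Section III-A, the scheme is recursively feasible and safe (Theorem 2). The terminal set may be robustly invariant, or it may instead satisfy an entropy inequality that accounts for learning.

Third, under the same conditions, we bound the tracking error (Theorem 3). For a Lipschitz parametrization with $p$ parameters and every $q\in[1,\infty]$, the bound reads

$$\|e\|_q\le c\left(|x_0-x_0^r|+p^{1/q}\|\hat\theta_0-\theta^*\|+\|d\|_q\right).$$

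The case $q=2$ has the form (1). To our knowledge, the case $q=1$ and the absence of bursting are new for constrained adaptive tracking even with affine parameters.

Finally, we show that the entropy term cannot be improved in general, that certainty-equivalent tracking with LMS does burst, and that assumptions on the true models alone do not suffice.

Section II treats estimation, Section III the RAMPC scheme, and Section IV the examples. Section V concludes.

### Notation

We write $|\cdot|$ for the maximum norm, $\|x\|_P^2=x^\top Px$, and $\|g\|_\infty=\sup_\zeta|g(\zeta)|$. The map $\mathrm{sat}_c$ clips each component to $[-c,c]$. For a sequence $b$, let $b_{[T]}=(|b_0|,\dots,|b_T|)$.

A *symmetric norm* $\|\cdot\|_{\mathrm s}$ is invariant under permutations and sign changes, and is normalized by $\|(1,0,\dots,0)\|_{\mathrm s}=1$. Examples are the $\ell_q$ norms and $\|\cdot\|_{(K)}$, the sum of the $K$ largest absolute entries (all entries if there are fewer than $K$). By Ky Fan's dominance theorem [19, Ch. IV], $\|a\|_{(K)}\le\|b\|_{(K)}$ for all $K$ implies $\|a\|_{\mathrm s}\le\|b\|_{\mathrm s}$ for every symmetric norm.

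## II. Setup and general theory

Consider the system

$$x_{t+1}=f_w(\zeta_t,d_t,\theta^*),\qquad \zeta_t=(t,x_t,u_t),$$

with measured state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$ and disturbance $d_t\in\mathbb D\ni0$. The constraint is $(x_t,u_t)\in\mathcal Z$ with $\mathcal Z$ compact. Write $f_\theta(\zeta)=f_w(\zeta,0,\theta)$.

**Assumption 1.** The unknown $\theta^*$ and an initial guess $\hat\theta_0$ belong to a known totally bounded pseudometric space $(\Theta_0,\mathrm{dist})$. Every $f_\theta$ is $L_f$-Lipschitz in $(x,u)$, the map $f_{\hat\theta_0}$ is bounded on $\mathbb N\times\mathcal Z$, and

$$\|f_\theta-f_{\theta'}\|_\infty\le \mathrm{dist}(\theta,\theta').$$

There are $L_d>0$ and $\bar d$ such that $|f_w(\zeta,d,\theta)-f_\theta(\zeta)|\le L_d|d|\le\bar d$ for $\zeta\in\mathbb N\times\mathcal Z$, $d\in\mathbb D$ and $\theta\in\Theta_0$.

It suffices to have these properties on $\mathcal Z$, since the componentwise extension $\min_{z'\in\mathcal Z}\{f_\theta(t,z')+L_f|z-z'|\}$ preserves them. We set $\omega_t=|x_{t+1}-f_{\theta^*}(\zeta_t)|$.

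For $\Theta\subseteq\Theta_0$ and $k\ge0$, define the *entropy numbers*

$$\eta_k(\Theta)=\sup\{\varepsilon>0:\ \Theta\text{ contains more than }2^k\text{ points at pairwise distance}\ge\varepsilon\},$$

with $\sup\emptyset=0$. They decrease to zero, and $\eta_0(\Theta)$ is the diameter of $\Theta$. Let $\mathbb B(r)$ be the closed ball of radius $r$ about $\hat\theta_0$ in $\Theta_0$, and put

$$r^*=\mathrm{dist}(\theta^*,\hat\theta_0),\qquad \eta_k^*=\eta_k(\mathbb B(2r^*)),\qquad\bar\eta_k=\eta_k(\Theta_0).$$

Then $\eta^*_k\le\bar\eta_k$ and $r^*\le\eta_0^*$.

Our estimate will not have the form $f_\theta$. It lies in the set $\mathcal H$ of all maps $g$ that satisfy, componentwise and for all $\zeta,\zeta'$,

$$\inf_\theta f_\theta(\zeta)\le g(\zeta)\le\sup_\theta f_\theta(\zeta),\tag{2a}$$

$$g(\zeta)-g(\zeta')\le\sup_\theta\,[f_\theta(\zeta)-f_\theta(\zeta')].\tag{2b}$$

Each $g\in\mathcal H$ is $L_f$-Lipschitz in $(x,u)$ and satisfies $\|g-f_\theta\|_\infty\le\bar\eta_0$. It also inherits known components and common equilibria from the family.

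### Multiscale model update

Fix $\varepsilon_0>0$ with $\varepsilon_0\ge\max\{\bar\eta_0,\bar d\}$, and let $\varepsilon_j=2^{-j}\varepsilon_0$. For $0\le i<j$, let $G_{i,j}$ be a maximal subset of $\mathbb B(\varepsilon_i)$ with pairwise distances at least $\varepsilon_j$. This set is finite, and every point of $\mathbb B(\varepsilon_i)$ is within $\varepsilon_j$ of it.

Each level $j\ge1$ carries a probability vector $\pi_{j,t}$. The prior $\pi_{j,0}$ spreads mass $2^{-3-(j-i)}$ uniformly over $G_{i,j}$ for each $i<j$. It places the remaining mass, which exceeds $7/8$, on $\hat\theta_0$.

The prediction of level $j$ is the componentwise weighted median

$$[m_{j,t}(\zeta)]_l=\min_{U:\ \pi_{j,t}(U)\ge1/2}\ \max_{\theta\in U}\,[f_\theta(\zeta)]_l,\qquad m_{0,t}=f_{\hat\theta_0}, \tag{3}$$

where $U$ ranges over subsets of the finite support. The weights on either side of the median, including the median itself, sum to at least $1/2$. The levels are combined by clipping:

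$$g_{0,t}=m_{0,t},\qquad g_{j,t}=g_{j-1,t}+\mathrm{sat}_{6\varepsilon_j}(m_{j,t}-g_{j-1,t}),\qquad \hat f_t=\lim_{j\to\infty}g_{j,t}. \tag{4}$$

In particular, $\hat f_0=f_{\hat\theta_0}$.

**Algorithm 1 (Model update).** After measuring $x_{t+1}$:

1. Find the smallest $j$ with $|m_{j,t}(\zeta_t)-x_{t+1}|>2\varepsilon_j$ and set $a_t=\varepsilon_j$. If there is none, set $a_t=0$ and change nothing.
2. On this level only, halve the weight of each $\theta$ with $|f_\theta(\zeta_t)-x_{t+1}|>2\varepsilon_j$, and normalize to obtain $\pi'$.
3. Set $\pi_{j,t+1}=\frac{15}{16}\pi'+\frac1{16}\pi_{j,0}$.

If $(x_t,u_t)\in\mathcal Z$, then $|f_{\hat\theta_0}(\zeta_t)-x_{t+1}|\le2\varepsilon_0$, so Step 1 never returns $j=0$.

Each step is a finite computation. If $J$ is the largest level updated so far, then $m_{j,t}=f_{\hat\theta_0}$ for $j>J$, and hence $\hat f_t=g_{J,t}+\mathrm{sat}_{6\varepsilon_J}(f_{\hat\theta_0}-g_{J,t})$.

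The following theorem holds regardless of how the inputs are chosen.

**Theorem 1.** Let Assumption 1 hold and let $(x_t,u_t)\in\mathcal Z$ for $t\le T$. Then $\hat f_0,\dots,\hat f_{T+1}\in\mathcal H$, and for $t\le T$,

$$|x_{t+1}-\hat f_t(\zeta_t)|\le16a_t,\qquad\|\hat f_{t+1}-\hat f_t\|_\infty\le24a_t. \tag{5}$$

Moreover, every symmetric norm satisfies

$$\|a_{[T]}\|_{\mathrm s}\le48\|\eta^*_{[T]}\|_{\mathrm s}+4\|\omega_{[T]}\|_{\mathrm s}. \tag{6}$$

*Proof.* **Part I.** Regularity. Property (2b) is preserved by maxima, minima, addition of constants and pointwise limits. By (3) and the identity

$$g_{j,t}=\max\{g_{j-1,t}-6\varepsilon_j,\ \min\{m_{j,t},\,g_{j-1,t}+6\varepsilon_j\}\},$$

it passes to $\hat f_t$. Each component of $g_{j,t}$ lies between those of $g_{j-1,t}$ and $m_{j,t}$, which gives (2a). The limit in (4) exists, and

$$\|\hat f_t-g_{j-1,t}\|_\infty\le\sum_{i\ge j}6\varepsilon_i=12\varepsilon_j. \tag{7}$$

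**Part II.** Proof of (5). Suppose level $j$ is updated at time $t$. For $1\le i<j$ we have

$$|m_{i,t}(\zeta_t)-m_{i-1,t}(\zeta_t)|\le2\varepsilon_i+2\varepsilon_{i-1}=6\varepsilon_i.$$

By induction, no clipping occurs at $\zeta_t$ on these levels, so $g_{j-1,t}(\zeta_t)=m_{j-1,t}(\zeta_t)$. By (7), the prediction error is at most $12\varepsilon_j+2\varepsilon_{j-1}=16\varepsilon_j$.

The levels below $j$ are unchanged, so $g_{j-1,t+1}=g_{j-1,t}$. Applying (7) twice gives the second inequality in (5).

If no level is updated, the same induction gives $\hat f_t(\zeta_t)=\lim_jm_{j,t}(\zeta_t)=x_{t+1}$, and $\hat f_{t+1}=\hat f_t$.

**Part III.** Number of updates. At an update of level $j$, some component of the median misses $x_{t+1}$ by more than $2\varepsilon_j$. At least half of the weight is therefore halved, and the normalizing sum is at most $3/4$. After Step 3, a weight that was not halved has grown by a factor of at least $\frac{15}{16}\cdot\frac43=\frac54$. Any other weight has been multiplied by at least $\frac58\ge(\frac54)^{-3}$.

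Call the update *disturbed* if $\omega_t>\varepsilon_j$. Let $A_j$ and $B_j$ count the undisturbed and disturbed updates of level $j$ up to time $T$. A support point $\theta_j$ with $\mathrm{dist}(\theta_j,\theta^*)\le\varepsilon_j$ is never halved at an undisturbed update. Its weight cannot exceed one, so

$$A_j-3B_j\le\log_{5/4}\big(1/\pi_{j,0}(\theta_j)\big). \tag{8}$$

If $\varepsilon_j\ge r^*$, take $\theta_j=\hat\theta_0$. The right-hand side of (8) is then less than one, and thus

$$A_j+B_j\le4B_j. \tag{9a}$$

Otherwise, let $i^*<j$ be the largest index with $\varepsilon_{i^*}\ge r^*$. Then $\theta^*\in\mathbb B(\varepsilon_{i^*})\subseteq\mathbb B(2r^*)$, and we can take $\theta_j\in G_{i^*,j}$.

Let $\nu_j$ be the number of $k\ge0$ with $\eta_k^*\ge\varepsilon_j$. The set $G_{i^*,j}$ has at most $2^{\nu_j}$ points, since otherwise $\eta_k^*\ge\varepsilon_j$ for $k=0,\dots,\nu_j$. Hence $\pi_{j,0}(\theta_j)\ge2^{-3-(j-i^*)-\nu_j}$. Using $\log_{5/4}2<4$, we obtain

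$$A_j+B_j\le4B_j+4\nu_j+4(3+j-i^*). \tag{9b}$$

**Part IV.** Proof of (6). Split the updates of each level into three groups, with sizes bounded by the three terms in (9b). Under (9a), only the first group occurs.

- Assign each update of the first group to a disturbed update time $s$ of the same level, at most four to each $s$. A time belongs to only one level, so the values $a_t$ assigned to $s$ total at most $4\omega_s$.
- Assign each update of the second group to an index $k$ with $\eta_k^*\ge\varepsilon_j$, at most four to each $k$ on each level. Over all levels, the values assigned to $k$ total at most $4\sum_{j:\varepsilon_j\le\eta_k^*}\varepsilon_j\le8\eta_k^*$.
- Over all levels, the third group totals at most $4\varepsilon_{i^*}\sum_{l\ge1}(3+l)2^{-l}=20\varepsilon_{i^*}\le40\eta_0^*$.

Any $K$ updates are assigned to at most $K$ times and at most $K$ indices. Therefore

$$\|a_{[T]}\|_{(K)}\le48\sum_{k<K}\eta_k^*+4\|\omega_{[T]}\|_{(K)},\qquad K\ge1. \tag{10}$$

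Let $\omega^\downarrow$ be the decreasing rearrangement of $\omega_{[T]}$. For $K\le T+1$, the right-hand side of (10) equals $\|48\eta^*_{[T]}+4\omega^\downarrow\|_{(K)}$. Ky Fan's theorem and the triangle inequality give (6). ∎

## III. Proposed framework: theoretical analysis

### A. Assumptions

We use scalar tubes as in [1], but require only that they contain the uncertain trajectories.

**Assumption 2.** There are a function $V_\delta:\mathbb R^n\times\mathbb R^n\to\mathbb R_{\ge0}$, a tightened constraint set $\overline{\mathcal Z}\subseteq\mathcal Z\times\mathbb R_{\ge0}$, and a feedback $\kappa(x,z,v)$ that is $L_\kappa$-Lipschitz in $x\in\mathbb R^n$ with $\kappa(z,z,v)=v$.

At each time $\tau$, a nominal parameter $\bar\theta_\tau\in\Theta_0$, a set $\Theta_\tau\subseteq\Theta_0$ containing $\theta^*$, and a function $\sigma_\tau$ are available. Whenever $(z,v,s)\in\overline{\mathcal Z}$, $V_\delta(x,z)\le s$ and $u=\kappa(x,z,v)$, we have $(x,u)\in\mathcal Z$ and

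$$V_\delta\big(f_w(t,x,u,d,\theta),\,f_{\bar\theta_\tau}(t,z,v)\big)\le\sigma_\tau(t,z,v,s) \tag{11}$$

for all $t$, $d\in\mathbb D$ and $\theta\in\Theta_\tau$.

The sets $\Theta_\tau$ need not be nested, and $\sigma_\tau$ need not be monotone or contractive. The next assumption specifies the control goal.

**Assumption 3.** For each $g\in\mathcal H$ and each $t$, there are a known target $r_t(g)=(x_t^r(g),u_t^r(g))\in\mathcal Z$ and a terminal controller $k_t(\cdot,g)$. There are also $P\succ0$, $\rho_f\in[0,1)$, $\bar\gamma>0$ and $L_r,L_k,c_f\ge0$ such that, with $W_t(x,g)=\|x-x^r_t(g)\|_P$:

a) $|r_t(g)-r_t(g')|\le L_r\|g-g'\|_\infty$ for all $g,g'\in\mathcal H$.

b) If $W_t(x,g)\le\bar\gamma$ and $u=k_t(x,g)$, then $(x,u)\in\mathcal Z$ and $|(x,u)-r_t(g)|\le L_kW_t(x,g)$. Moreover, for all $\theta\in\Theta_0$,

$$W_{t+1}(f_\theta(t,x,u),g)\le\rho_fW_t(x,g)+c_f|f_\theta(t,x,u)-g(t,x,u)|. \tag{12}$$

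Let $c_P$ satisfy $\|x\|_P\le c_P|x|$ for all $x$, and define

$$c_a=16c_f+24c_PL_r,\qquad c_d=c_P+c_f.$$

For $\gamma\in(0,\bar\gamma]$, the terminal set is

$$\mathcal X_{f,t}=\{x:\ W_t(x,g)\le\gamma\ \text{ for all }g\in\mathcal H\}.$$

**Assumption 4.** At least one of the following conditions holds.

(T1) For all $t$ and $g\in\mathcal H$, the inequality $W_t(x,g)\le\gamma$ implies $f_w(t,x,k_t(x,g),d,\theta)\in\mathcal X_{f,t+1}$ for all $d\in\mathbb D$ and $\theta\in\Theta_0$.

(T2) $\displaystyle \gamma+48c_a\sum_{k\ge0}\rho_f^k\bar\eta_k+\frac{(4c_a+c_d)\bar d}{1-\rho_f}\le\bar\gamma.$

Condition (T1) is robust invariance. Condition (T2) uses instead that large prediction errors can occur only a limited number of times.

We define the tracking error by

$$e_t=|(x_t,u_t)-r_t(\hat f_t)|.$$

For regulation to the origin, $e_t=|(x_t,u_t)|$. If all targets produce a prescribed output, $Cx_t^r(g)=y_t$, then $|Cx_t-y_t|$ is at most a constant times $e_t$.

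### B. Proposed RAMPC formulation

Fix a maximal horizon $N$. A *plan* $\xi$ at time $t$ consists of a length $M\in\{1,\dots,N\}$, an index $\tau\le t$, and sequences $z,v,s$. It is feasible if, for $k=0,\dots,M-1$,

$$\begin{aligned}
&V_\delta(x_t,z_0)\le s_0,\qquad (z_k,v_k,s_k)\in\overline{\mathcal Z},\\
&z_{k+1}=f_{\bar\theta_\tau}(t+k,z_k,v_k),\qquad s_{k+1}\ge\sigma_\tau(t+k,z_k,v_k,s_k),\\
&\{x:\ V_\delta(x,z_M)\le s_M\}\subseteq\mathcal X_{f,t+M}.
\end{aligned}\tag{13}$$

We also admit the *empty plan*, $M=0$. It is feasible if $W_t(x_t,\hat f_t)\le\gamma$ or if it was selected at time $t-1$. The *tail* of a plan is obtained by deleting its first stage. For $M\le1$, the tail is the empty plan.

With a weight $Q\succ0$, the cost of a plan for a model $g$ and an initial state $x$ is

$$J_t(x,g,\xi)=\sum_{k=0}^{M-1}\|(\hat x_k,\hat u_k)-r_{t+k}(g)\|_Q^2+W_{t+M}(\hat x_M,g)^2, \tag{14}$$

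where $\hat x_0=x$, $\hat u_k=\kappa(\hat x_k,z_k,v_k)$ and $\hat x_{k+1}=g(t+k,\hat x_k,\hat u_k)$.

At time $t$ we select a feasible plan $\xi_t$, of length $M_t$ and cost $V_t=J_t(x_t,\hat f_t,\xi_t)$. We require that $V_t$ not exceed the cost of the tail of $\xi_{t-1}$ or of the empty plan, whenever these are feasible. Every minimizer qualifies, but global optimality is not needed. The applied input is

$$u_t=\begin{cases}\kappa(x_t,z_0,v_0),&M_t\ge1,\\ k_t(x_t,\hat f_t),&M_t=0.\end{cases} \tag{15}$$

### C. Main theorem: robust recursive feasibility

The following theorem shows that the model updates preserve feasibility and safety.

**Theorem 2.** Let Assumptions 1–4 hold, and suppose a feasible plan exists at $t=0$. Then, for every $t$, the tail of $\xi_t$ is feasible at time $t+1$, and $(x_t,u_t)\in\mathcal Z$.

*Proof.* Abbreviate $W_t=W_t(x_t,\hat f_t)$. We prove by induction that a plan can be selected at time $t$, that the constraints hold before time $t$, and that $M_t=0$ implies $W_t\le\bar\gamma$. This is true at $t=0$. Suppose it is true up to time $t$.

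**Part I.** Constraints and candidate. We have $(x_t,u_t)\in\mathcal Z$, by Assumption 2 if $M_t\ge1$ and by Assumption 3b) if $M_t=0$. Hence Theorem 1 applies with $T=t$.

If $M_t\ge1$, then (11) and $\theta^*\in\Theta_\tau$ give $V_\delta(x_{t+1},z_1)\le s_1$. For $M_t\ge2$, the tail with the same index $\tau$ therefore satisfies (13). For $M_t=1$, we obtain $x_{t+1}\in\mathcal X_{f,t+1}$, so $W_{t+1}\le\gamma$ and the empty plan is feasible. For $M_t=0$, the empty plan is feasible by definition.

**Part II.** Terminal phase. At any time $s\le t$ with $M_s=0$, Assumption 3 and (5) give

$$\begin{aligned}W_{s+1}&\le W_{s+1}(f_{\theta^*}(\zeta_s),\hat f_s)+c_P\omega_s+24c_PL_ra_s\\&\le\rho_fW_s+c_aa_s+c_d\omega_s,\end{aligned} \tag{16}$$

where we used $|f_{\theta^*}(\zeta_s)-\hat f_s(\zeta_s)|\le16a_s+\omega_s$.

Suppose $M_{t+1}=0$, and let $t_0$ be the first time of the current uninterrupted run of empty plans. Then $W_{t_0}\le\gamma$. Under (T1), this bound propagates to time $t+1$.

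Under (T2), put $l=t+1-t_0$. Summation by parts and (10) yield

$$\begin{aligned}\sum_{k<l}\rho_f^ka_{t-k}&=(1-\rho_f)\sum_{K\ge1}\rho_f^{K-1}\sum_{k<\min\{K,l\}}a_{t-k}\\
&\le(1-\rho_f)\sum_{K\ge1}\rho_f^{K-1}\Big(48\sum_{k<K}\bar\eta_k+4K\bar d\Big)\\
&=48\sum_{k\ge0}\rho_f^k\bar\eta_k+\frac{4\bar d}{1-\rho_f}.\end{aligned}$$

Iterating (16) from $t_0$ and using (T2) gives $W_{t+1}\le\bar\gamma$. ∎

### D. Stability results

We now transfer the estimation bound to the closed loop.

**Theorem 3.** Under the conditions of Theorem 2, there are constants $c_0,c_1,c_2$ such that, for every $T$ and every symmetric norm,

$$\boxed{\ \|e_{[T]}\|_{\mathrm s}\le c_0\,|x_0-x_0^r(f_{\hat\theta_0})|+c_1\|\eta^*_{[T]}\|_{\mathrm s}+c_2\|d_{[T]}\|_{\mathrm s}.\ } \tag{17}$$

The constants depend only on $\mathcal Z,N,Q,P,\gamma,\rho_f,c_f$, the Lipschitz constants $L_f,L_d,L_\kappa,L_r,L_k$, and a uniform bound for the models on $\mathbb N\times\mathcal Z$.

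*Proof.* **Part I.** Bounds on the cost. Put $\Lambda=L_f\max\{1,L_\kappa\}$. For a fixed plan, the predictions generated by $(x,g)$ and $(x',g')$ with $g,g'\in\mathcal H$ satisfy

$$|\hat x_{k+1}-\hat x'_{k+1}|\le\Lambda|\hat x_k-\hat x_k'|+\|g-g'\|_\infty.$$

The quantity $\sqrt{J_t}$ is a weighted Euclidean norm of at most $N+1$ deviations from the targets. With Assumption 3a), we therefore obtain a constant $L_J$ such that

$$\big|\sqrt{J_t(x,g,\xi)}-\sqrt{J_t(x',g',\xi)}\big|\le L_J\big(|x-x'|+\|g-g'\|_\infty\big). \tag{18}$$

For a feasible nonempty plan, $(x_t,\hat u_0)$ and all $(z_k,v_k)$ lie in $\mathcal Z$. Since $\kappa(z,z,v)=v$,

$$|\hat x_{k+1}|\le|\hat f_t(t+k,z_k,v_k)|+\Lambda|\hat x_k-z_k|,\qquad|\hat u_k-v_k|\le L_\kappa|\hat x_k-z_k|.$$

Thus its cost is at most a uniform constant $\bar J$.

If $M_t=0$, then $V_t=W_t^2$. If $W_t\le\gamma$, the selection rule gives $V_t\le W_t^2$. In the remaining case, $V_t\le\bar J\le\bar JW_t^2/\gamma^2$. Hence

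$$V_t\le\bar cW_t^2,\qquad\bar c=\max\{1,\bar J/\gamma^2\}. \tag{19}$$

For $M_t\ge1$, the first stage cost $\ell_t$ satisfies $V_t\ge\ell_t\ge\lambda_{\min}(Q)e_t^2$. For $M_t=0$, we have $e_t\le L_kW_t$. In both cases,

$$e_t\le c_e\sqrt{V_t},\qquad c_e=\max\{\lambda_{\min}(Q)^{-1/2},L_k\}. \tag{20}$$

**Part II.** Decrease. Let $M_t\ge1$. From $W_t\le c_Pe_t$ and (19), we get $\ell_t\ge\mu V_t$ with $\mu=\min\{\frac12,\lambda_{\min}(Q)/(c_P^2\bar c)\}$. The tail $\xi'$ of $\xi_t$ satisfies

$$J_{t+1}(\hat f_t(\zeta_t),\hat f_t,\xi')=V_t-\ell_t\le(1-\mu)V_t.$$

It is feasible by Theorem 2. The selection rule, (18) and (5) then give

$$\sqrt{V_{t+1}}\le\sqrt{1-\mu}\,\sqrt{V_t}+40L_Ja_t.$$

If $M_t=0$, then $\sqrt{V_t}=W_t$ and $\sqrt{V_{t+1}}\le W_{t+1}$, so (16) applies. With $\lambda=\max\{\sqrt{1-\mu},\rho_f\}<1$ and $c=\max\{40L_J,c_a,c_d\}$, both cases yield

$$\sqrt{V_{t+1}}\le\lambda\sqrt{V_t}+c\,(a_t+\omega_t). \tag{21}$$

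**Part III.** Summation. Iterating (21) bounds $\sqrt V$ by $(\lambda^t\sqrt{V_0})_t$ plus a geometric sum of delayed copies of $c(a+\omega)$. Symmetric norms are monotone, and delaying and truncating a vector does not increase them. By (20),

$$\|e_{[T]}\|_{\mathrm s}\le\frac{c_e}{1-\lambda}\Big(\sqrt{V_0}+c\|a_{[T]}\|_{\mathrm s}+c\|\omega_{[T]}\|_{\mathrm s}\Big).$$

Now apply (19), (6) and $\omega_t\le L_d|d_t|$. ∎

The controller does not depend on the norm, so the following conclusions hold simultaneously.

**Corollary 1.** Let the conditions of Theorem 2 hold.

a) For every disturbance sequence, $\limsup_{t\to\infty}e_t\le c_2\limsup_{t\to\infty}|d_t|$.

b) Let $\Theta_0\subset\mathbb R^p$ and $\mathrm{dist}(\theta,\theta')=L_\theta\|\theta-\theta'\|$ for some norm. Then, for all $q\in[1,\infty]$,

$$\|e_{[T]}\|_q\le c_0|x_0-x^r_0(f_{\hat\theta_0})|+8c_1(2p)^{1/q}L_\theta\|\hat\theta_0-\theta^*\|+c_2\|d_{[T]}\|_q.$$

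c) Let $\Theta_0$ be a set of uniformly bounded, uniformly Lipschitz functions on a cube in $\mathbb R^{n_\varphi}$, with dist a multiple of the supremum distance. Then, for every $q>n_\varphi$, the entropy term in (17) is bounded in $\ell_q$ uniformly in $T$.

*Proof.* a) For a bounded sequence $b$, the quantity $K^{-1}\sup_T\|b_{[T]}\|_{(K)}$ tends to $\limsup_t|b_t|$ as $K\to\infty$. Apply this to (17) and use $\eta_k^*\to0$.

b) By volume comparison, a ball of radius $R$ contains at most $(1+2R/\varepsilon)^p$ points at pairwise distance at least $\varepsilon$. For $\varepsilon\le2R$, this is at most $(4R/\varepsilon)^p$. Hence

$$\eta_k^*\le8r^*2^{-k/p},\qquad\bar\eta_k\le4\bar\eta_02^{-k/p}. \tag{22}$$

Finally, $\sum_k2^{-kq/p}\le(1-2^{-1/p})^{-1}\le2p$.

c) The Kolmogorov–Tikhomirov bound [20] states that such a class has at most $2^{O(\varepsilon^{-n_\varphi})}$ points at pairwise distance at least $\varepsilon$, as $\varepsilon\to0$. Hence $\bar\eta_k=O((k+1)^{-1/n_\varphi})$. ∎

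Part a) rules out bursting. It involves the actual disturbance, which can be far smaller than the design bound $\bar d$.

### E. Design procedure and overall algorithm

*Tube.* Let $V_\delta(x,z)=\|x-z\|_P$. Suppose that, on the tubes defined by $\overline{\mathcal Z}$ and for all $\theta,\theta'$,

$$\|f_\theta(t,x,\kappa(x,z,v))-f_\theta(t,z,v)\|_P\le\rho\|x-z\|_P,\qquad\|f_\theta(\zeta)-f_{\theta'}(\zeta)\|_P\le\tilde w(\zeta)\,\mathrm{dist}(\theta,\theta'),$$

with any $\rho\ge0$. The triangle inequality gives (11) with

$$\sigma_\tau(t,z,v,s)=\rho s+\tilde w(t,z,v)\sup_{\theta\in\Theta_\tau}\mathrm{dist}(\theta,\bar\theta_\tau)+c_P\bar d.$$

*Targets.* The following proposition verifies Assumption 3 for two classes of systems, without a description of $\mathcal H$ beyond (2). Part b) uses stable inversion [21].

**Proposition 1.** Let Assumption 1 hold, let the maps $\varphi_\theta$ be uniformly bounded and $L_\varphi$-Lipschitz in $(x,u)$, and let $\|A+BF\|_P<1$ for a gain $F$. Consider either of the following cases.

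a) $f_\theta=Ax+B(u+\varphi_\theta(t,x))$, where $B$ is a coordinate unit vector, and the reference satisfies $x^r_{t+1}=Ax_t^r+Bv_t^r$.

b) $f_\theta=Ax+Bu+\varphi_\theta(t,x,u)$, and the output reference $y^r$ is bounded. A bounded linear operator $\mathcal I$ maps bounded sequences $(w,y)$ to bounded solutions $(x,u)$ of $x_{t+1}=Ax_t+Bu_t+w_t$, $Cx_t=y_t$. Its norm $L_{\mathcal I}$ with respect to $w$ satisfies $L_{\mathcal I}L_\varphi<1$. Moreover, $\|A+BF\|_P+c_PL_\varphi L_k<1$, where $|(x,Fx)|\le L_k\|x\|_P$ for all $x$.

Then the targets and controllers constructed below track the given reference. They satisfy Assumption 3 with $c_f=c_P$, for every $\bar\gamma$ such that $W_t(x,g)\le\bar\gamma$ implies $(x,k_t(x,g))\in\mathcal Z$.

*Proof.* By (2), each $g\in\mathcal H$ has the same form as $f_\theta$, with $\varphi_\theta$ replaced by a bounded $L_\varphi$-Lipschitz map $\psi$. In case a), take

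$$u_t^r(g)=v_t^r-\psi(t,x_t^r),\qquad k_t(x,g)=v_t^r+F(x-x_t^r)-\psi(t,x).$$

Then $L_r=1$, a finite $L_k$ exists because $\psi$ is Lipschitz, and the model $g$ contracts $W$ at the rate $\rho_f=\|A+BF\|_P$.

In case b), let $r(g)$ be the fixed point of the contraction $r\mapsto\mathcal I((\psi(t,r_t))_t,y^r)$. Comparing two fixed points gives $L_r=L_{\mathcal I}/(1-L_{\mathcal I}L_\varphi)$. With $k_t(x,g)=u_t^r(g)+F(x-x_t^r(g))$, the model $g$ contracts $W$ at the rate $\rho_f=\|A+BF\|_P+c_PL_\varphi L_k$.

In both cases, the triangle inequality gives (12). ∎

*Terminal condition.* By Assumption 3, condition (T1) holds if

$$(c_f+c_PL_r)\bar\eta_0+c_P\bar d\le(1-\rho_f)\gamma.$$

For $p$ parameters, (22) shows that (T2) holds if

$$384\,c_a\,p\,\bar\eta_0+\frac{(4c_a+c_d)\bar d}{1-\rho_f}\le\bar\gamma-\gamma.$$

In the second condition, the parametric uncertainty is not amplified by $1/(1-\rho_f)$. This amplification is unavoidable in (T1). For $x^+=x+u+\theta$, with $P=1$ and the controller from a) with $F=\rho_f-1$, invariance forces $\bar\eta_0\le(1-\rho_f)\gamma$. Since our numerical constants are large, (T2) is the better condition only for slow contraction and small disturbances.

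**Algorithm 2 (RAMPC, online).** At each time $t$:

1. Measure $x_t$. If $t\ge1$, update $\hat f_t$ by Algorithm 1 and update $(\bar\theta_t,\Theta_t)$.
2. Attempt to minimize (14) subject to (13), with $M=N$ and $\tau=t$.
3. Select the cheapest feasible plan among the result, the tail of $\xi_{t-1}$ and the empty plan.
4. Apply (15).

Given a feasible initial plan, at most one optimization problem is solved per step.

### F. Special case: affine parameters and a known equilibrium

Consider the explicit design of [1, Sec. III-E], with a Lipschitz feedback $\kappa$ and the robustly invariant terminal set $\{x:\|x\|_P\le c_{x_s}\}$ around the origin. In the notation of [1], take

$$\sigma_\tau=(\rho_{\bar\theta_\tau}+L_{\widetilde\Theta_\tau})s+\tilde w_{\widetilde\Theta_\tau,\mathbb D}(z,v),\qquad r_t(g)=0,\qquad k_t(x,g)=\kappa(x,0,0).$$

Assumptions 1–4 then hold with $c_f=L_r=0$, $\rho_f=\rho_{\bar\theta_0}+L_{\widetilde\Theta_0}<1$, $\gamma=\bar\gamma=c_{x_s}$ and (T1). Every feasible solution of the optimization problem in [1] is a feasible plan with $M=N$.

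Thus no feasible initial state of that design is lost, and Corollary 1b) with $q=2$ gives a bound of the form (1) without the structural condition on $\kappa$. In this affine Euclidean setting, LMS remains much cheaper, and its $\ell_2$ estimation bound has no factor $p$.

### G. Extensions and open issues

Step 3 of Algorithm 1 also lets the estimator follow time-varying parameters. This gives the path-length dependence of [5] for nonlinear parametrizations and hard constraints.

**Proposition 2.** Consider the setting of Corollary 1b), with (T1), $\Theta_\tau\equiv\Theta_0$ and time-varying parameters $\theta^*_t\in\Theta_0$. Then Theorem 2 remains true, and there is a constant $c$ such that, for all $T$,

$$\sum_{t\le T}e_t^2\le c\Big(|x_0-x_0^r(f_{\hat\theta_0})|^2+p\|\hat\theta_0-\theta_0^*\|^2+\sum_{t\le T}|d_t|^2+p\sum_{t<T}\|\theta^*_{t+1}-\theta^*_t\|\Big).$$

*Proof.* Define $\omega_t$ using $\theta_t^*$, and define $r^*,i^*,\nu_j$ using $\theta_0^*$. The proofs of (5), of Theorem 2 under (T1), and of (19)–(21) do not use that the parameter is constant. It remains to bound $\sum a_t^2$.

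Let $\Pi=\sum_{t<T}\mathrm{dist}(\theta^*_{t+1},\theta^*_t)$. For level $j$, start a new time interval whenever $\theta_t^*$ is farther than $\varepsilon_j/2$ from its value at the start of the current interval. At most $2\Pi/\varepsilon_j$ intervals follow the first.

Call an update disturbed if $\omega_t>\varepsilon_j/2$. A support point within $\varepsilon_j$ of the starting value is never halved at an undisturbed update in that interval. Hence (9a)–(9b) apply on the first interval, and $\nu_j\le1+p(3+j-i^*)$ by (22).

On each later interval, choose the comparison point in $G_{0,j}$. This set has at most $2^{p(j+2)}$ points, by the volume bound. Since $\pi_{j,t}\ge\pi_{j,0}/16$, the starting weight is at least $2^{-7-j-p(j+2)}$. The argument for (8) bounds the number of updates in the interval by four times the number of disturbed ones plus $4(7+j+p(j+2))$.

Multiplying by $\varepsilon_j^2$ and summing over intervals and levels gives

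$$\sum_{t\le T}a_t^2\le16\sum_{t\le T}\omega_t^2+c'p\big((r^*)^2+\varepsilon_0\Pi\big)$$

with an absolute constant $c'$. Part III of the proof of Theorem 3 completes the argument. ∎

**Remark 1 (Complexity).** For $p$ parameters, level $j$ stores $2^{O(pj)}$ weights, and $\hat f_t$ is in general nonsmooth. The constants in (17) can grow exponentially with $N$. We make no claim of computational efficiency.

**Remark 2 (Scope).** Measurement noise, and the semi-global guarantees for stable plants in [5], are not covered. For model-dependent targets, Assumption 3 concerns the enlarged class $\mathcal H$. Proposition 5 below shows that some condition beyond the true models is necessary, but we do not know the weakest one.

## IV. Examples

### System model

Consider

$$x_{t+1}=u_t+\varphi_\theta(t,x_t)+d_t, \tag{23}$$

with $\mathcal Z=[-3,3]^2$, $\mathbb D=[-\frac12,\frac12]$ and a state reference $|y_t|\le1$. Let the $\varphi_\theta$ form any totally bounded family of uniformly Lipschitz functions of $x$ with $|\varphi_\theta|\le\frac34$. One instance is $\theta_1\sin(\theta_2\,\mathrm{sat}_3(x))$, with $|\theta_1|\le\frac34$ and $\theta_2$ in a bounded interval.

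Assumption 2 holds with $V_\delta=|x-z|$, $\kappa=v$, $\sigma_\tau=2$ and $\overline{\mathcal Z}=\{|z|+s\le3,\ |v|\le3,\ s\ge0\}$. Proposition 1a) with $A=F=0$ and $P=1$ gives Assumption 3 with $\gamma=\bar\gamma=2$. Condition (T1) holds because the terminal controller yields $|x_{t+1}-y_{t+1}|\le\frac32+\frac12$. Theorems 2 and 3 therefore apply whenever $|x_0-y_0|\le2$, with constants independent of the reference.

### Optimality of the entropy term

**Proposition 3.** Let $\frac34\ge b_0\ge b_1\ge\dots$ with $b_k\to0$. There is a family (23) with $\bar\eta_k=2b_k$ and the following property. For every deterministic causal controller, with $x_0=0$ and $y=d=0$, some $\theta^*$ gives

$$\|(x_1,\dots,x_{T+1})\|_{\mathrm s}\ge\tfrac12\|\bar\eta_{[T]}\|_{\mathrm s}$$

for all $T$ and all symmetric norms.

*Proof.* Take $\Theta_0=\{-1,1\}^{\mathbb N}$, $\varphi_\theta(t,x)=b_t\theta_t$ and $\mathrm{dist}(\theta,\theta')=\sup_tb_t|\theta_t-\theta_t'|$. Among more than $2^k$ points, two agree in coordinates $0,\dots,k-1$, so $\bar\eta_k\le2b_k$. Varying coordinates $0,\dots,k$ gives equality.

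The input $u_t$ depends only on $\theta_0^*,\dots,\theta^*_{t-1}$. Choose $\theta_t^*$ recursively so that $\theta_t^*u_t\ge0$. Then $|x_{t+1}|\ge b_t$ for all $t$. ∎

Taking $b_t$ constant for $t<p$ and zero afterwards shows that the factor $p^{1/q}$ in Corollary 1b) is necessary for the maximum norm on $\mathbb R^p$.

### Comparison with LMS

Now let $\varphi_\theta=\theta\,\mathrm{sat}_3(x)$ with $\theta\in[0,\frac14]$, and let $x_0=0$. The next result quantifies the classical bursting mechanism [9]. It applies to projected LMS with gain below $1/9$, by the energy bound [2, Lemma 5].

**Proposition 4.** Let $u_t=y_{t+1}-\hat\theta_tx_t$, where $\hat\theta_t\in[0,\frac14]$ depends only on $x_0,\dots,x_t$ and $y_0,\dots,y_t$. Suppose that:

- $|\hat\theta_{t+1}-\hat\theta_t|\le c|x_{t+1}-y_{t+1}|$ for some constant $c$;
- for $\theta^*=\frac14$, we have $x_t-y_t\to0$ whenever $y$ is eventually constant and $d$ has finite support.

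Then, for every $\delta\in(0,\frac12)$, there are a reference and a disturbance with $|d_t|\le\delta/2$ such that $\theta^*=0$ gives $\limsup_t|x_t-y_t|\ge\frac14$.

*Proof.* Set $d_t=x_t/4$ if $|x_t|\le2\delta$, and $d_t=0$ otherwise. Then $|x_{t+1}-y_{t+1}|\le|x_t|/4$, so $|x_t|\le4/3$. If the reference is held at $\delta$, then eventually $|x_t|\le2\delta$.

The same data arise from $\theta^*=\frac14$ with the disturbance $d_t-x_t/4\in\mathbb D$, which then has finite support. Hence $x_t\to\delta$. Since eventually $x_{t+1}-\delta=(\frac14-\hat\theta_t)x_t$, we also get $\hat\theta_t\to\frac14$.

Wait until $(x_t,\hat\theta_t)$ is close to $(\delta,\frac14)$, set $y_{t+1}=1$, and then return the reference to $\delta$. The pair $(x_{t+1},\hat\theta_{t+1})$ is close to $(1,\frac14)$, so $d_{t+1}=0$. Therefore $x_{t+2}-y_{t+2}=-\hat\theta_{t+1}x_{t+1}$ is close to $-\frac14$. Repeat this construction with increasing accuracy. ∎

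For the same plant, reference and disturbance, Corollary 1a) bounds the asymptotic error of the proposed scheme by $c_2\delta/2$.

### Assumptions on the true models are not sufficient

Consider

$$x_{t+1}=\min\{\theta_1,|u_t-\theta_2|\}+d_t,\qquad\theta\in[0,1]^2,\quad|d_t|\le1,\quad x_0=0.$$

The dynamics are Lipschitz in $(u,\theta)$. Every model reaches the origin in one step with the input $u=\theta_2$, which is Lipschitz in $\theta$.

**Proposition 5.** For this system, no deterministic causal controller admits constants $c,c'$ such that $\sum_{t=1}^Tx_t^2\le c+c'\sum_{t<T}d_t^2$ for all $\theta$, $d$ and $T$.

*Proof.* Fix an integer $l\ge1$ and put $\theta_1=1/(2l)$. Let $u_0,\dots,u_{T-1}$ be the inputs produced when $x_1=\dots=x_T=\theta_1$. One of the intervals $(\frac{i-1}l,\frac il)$, $i=1,\dots,l$, contains at most $T/l$ of these inputs. Let $\theta_2$ be its midpoint.

The data are then generated by disturbances in $[0,\theta_1]$, of which at most $T/l$ are nonzero. The claimed bound gives $T\theta_1^2\le c+c'\theta_1^2T/l$. Letting $T\to\infty$ yields $c'\ge l$, and $l$ was arbitrary. ∎

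## V. Conclusion

We have extended the feasibility and finite-gain guarantees of [1] to totally bounded families of Lipschitz models and to model-dependent targets. The results need state measurements, a robust tube, terminal ingredients for the class $\mathcal H$, and initial feasibility. One controller satisfies the hard constraints and bounds the tracking error in every symmetric norm, with an entropy term that is optimal in the worst case. Efficient implementations for structured model families, and the extension to noisy measurements, remain open.

## References

[1] J. Köhler, P. Kötting, R. Soloperto, F. Allgöwer and M. A. Müller, "A robust adaptive model predictive control framework for nonlinear uncertain systems," *Int. J. Robust Nonlinear Control*, vol. 31, 2021. arXiv:1911.02899.

[2] M. Lorenzen, M. Cannon and F. Allgöwer, "Robust MPC with recursive model update," *Automatica*, vol. 103, 2019.

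[3] A. Sasfi, M. N. Zeilinger and J. Köhler, "Robust adaptive MPC using control contraction metrics," *Automatica*, vol. 155, 2023.

[4] J. Buerger and M. Cannon, "Robust adaptive NMPC using ellipsoidal tubes," arXiv:2603.05029, 2026.

[5] J. Köhler, "Certainty-equivalent adaptive MPC for uncertain nonlinear systems," arXiv:2603.17843, 2026.

[6] J. M. Manzano, D. Limon, D. Muñoz de la Peña and J.-P. Calliess, "Robust learning-based MPC for nonlinear constrained systems," *Automatica*, vol. 117, 2020.

[7] D. Ho, H. M. Le, J. C. Doyle and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," arXiv:2103.11055, 2021.

[8] M. T. Shahab and D. E. Miller, "Model reference adaptive control with linear-like closed-loop behavior," arXiv:2109.10611, 2021.

[9] B. D. O. Anderson, "Adaptive systems, lack of persistency of excitation and bursting phenomena," *Automatica*, vol. 21, 1985.

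[10] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Information and Computation*, vol. 108, 1994.

[11] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Machine Learning*, vol. 32, 1998.

[12] P. Gaillard and S. Gerchinovitz, "A chaining algorithm for online nonparametric regression," *Proc. COLT*, 2015.

[13] O. V. Lepski, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, 1991.

[14] A. Liu, R. Paes Leme and J. Schneider, "Optimal contextual pricing and extensions," *Proc. SODA*, 2021.

[15] R. Paes Leme, C. Podimata and J. Schneider, "Density-based algorithms for corruption-robust contextual search and convex optimization," arXiv:2206.07528.

[16] I. Doron-Arad, I. Mehalel and E. Mossel, "Online realizable regression and applications for ReLU networks," arXiv:2602.19172, 2026.

[17] H. Michalska and D. Q. Mayne, "Robust receding horizon control of constrained nonlinear systems," *IEEE Trans. Autom. Control*, vol. 38, 1993.

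[18] D. DeHaan and M. Guay, "Adaptive robust MPC: A minimally-conservative approach," *Proc. American Control Conference*, 2007.

[19] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[20] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in functional spaces," *Amer. Math. Soc. Transl. Ser. 2*, vol. 17, 1961.

[21] S. Devasia, D. Chen and B. Paden, "Nonlinear inversion-based output tracking," *IEEE Trans. Autom. Control*, vol. 41, 1996.
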